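\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\OM{{\mathcal O}}
\def\tol{\mathrm{tol}}
\DeclareMathOperator{\tr}{tr}

\title{Short Proofs for Sub-sampled Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sub-sampled Newton methods minimize a large finite sum while forming the Hessian from a small random part of it. Ye, Luo and Zhang (2016) showed that refining the resulting direction gives superlinear local convergence with a fixed sample size, and quadratic convergence when the Hessian is Lipschitz. They also placed such methods in a unifying framework. We give short, self-contained proofs of both theorems. Every rate is read off from one estimate, obtained by applying the triangle inequality to the definition of the residual. The sample size comes from counting terms in a power series, and no matrix concentration theorem is invoked. The bounds also improve: the constant $14$ in the linear-quadratic rate becomes $6$, and the condition number disappears from the number of refinement steps.
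\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\[
\min_{x\in\RB^p} F(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
in which $f_i$ is typically the loss on one of $n$ data points. When $n\gg p$, most of the cost of a Newton step goes into assembling the Hessian. A \emph{sub-sampled Newton} method therefore iterates
\begin{equation}\label{eq:iter}
x^{(t+1)}=x^{(t)}-H_t^{-1}\nabla F(x^{(t)}),
\end{equation}
where $H_t$ is the average of a few randomly chosen matrices $\nabla^2f_i(x^{(t)})$.

Ye, Luo and Zhang~\cite{YLZ} proved two main results about these methods. Their Theorem~4 says that \emph{Refined Sub-sampled Newton} (ReSubNewton), which corrects the direction in \eqref{eq:iter} using Hessian-vector products, converges superlinearly or quadratically although the sample size stays fixed. Their Theorem~7, the \emph{unifying framework}, describes the rate of \eqref{eq:iter} through the relative error of $H_t$. Both rest on an inexact Newton theorem, which is proved once for continuous and once for Lipschitz Hessians. Theorem~4 also draws on matrix Chernoff and Bernstein inequalities and on a preconditioning lemma in the energy norm. This raises two questions.
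\begin{enumerate}
\item Can one short calculation give all of the rates?
\item Can the stated sample size be reached without the theory of matrix concentration?
\end{enumerate}
Both answers are yes. Our contributions are the following.
\begin{enumerate}
\item We derive the inexact Newton theorem and the unifying framework from a single chain of three inequalities, displayed in \eqref{eq:chain}. It does not invert the Hessian at the iterate, bound the step length, or expand the new gradient (Theorems~\ref{thm:inexact} and~\ref{thm:frame}).
\item We prove the theorem on ReSubNewton from first principles, with the original sample size. A counting argument shows that each refinement contracts the residual in the Euclidean norm, which is the norm of the stopping test (Theorem~\ref{thm:sub}).
\item The same argument covers the companion result on \emph{Refined Sketch Newton} (ReSkeNewton), where the printed count of inner iterations needs a small correction (Theorem~\ref{thm:sketch}).
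\end{enumerate}
The proofs are in the appendices and rely on no cited result. Some hypotheses are implicit in \cite{YLZ}, such as a starting point near the minimizer. We state them, and show in Section~\ref{sec:discussion} that they cannot be dropped.

\subsection{Related Work}

Byrd et al.~\cite{Byrd} established the convergence of Newton's method with sub-sampled Hessians. Erdogdu and Montanari~\cite{EM} and Roosta-Khorasani and Mahoney~\cite{RM} obtained local rates from matrix concentration, and Pilanci and Wainwright~\cite{PW} did so for sketched Hessians. Ye, Luo and Zhang continued their study in \cite{YLZ2}. Na et al.~\cite{Na} reached superlinear convergence by another route, averaging Hessian estimates across iterations.

The local theory of inexact Newton methods is due to Dembo, Eisenstat and Steihaug~\cite{DES}; see also \cite[Section~6.1]{Kelley}, \cite[Section~7.1]{NW} and, for an analysis that includes rounding errors, \cite{BCMR}. The proof in \cite{DES} is the closest to our deterministic argument. The weighted norm is theirs, and the identity behind \eqref{eq:chain} is their error identity before it is solved for the new error. Treating sub-sampled methods as inexact Newton methods is the viewpoint of \cite{YLZ}. The inner loop is classical iterative refinement, and the formula for its residuals is standard.

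Tail bounds for sums of random matrices were proved by Ahlswede and Winter~\cite{AW} with the Golden--Thompson inequality, by Tropp~\cite{Tropp} with Lieb's concavity theorem, and by Mackey et al.~\cite{Mackey} with exchangeable pairs. Tropp~\cite{Tropp2} gave an elementary bound on the expected norm through symmetrization and a trace AM--GM inequality. Our Lemma~\ref{lem:conc} is a weak form of the known tail bounds, and we claim no priority for it. Its proof borrows two old devices: discarding products in which an index occurs once, as in Wigner's moment method (see \cite{FK}), and comparing a trace expansion term by term with a scalar one, as in \cite{TJ}. Our observation is that this crude count already suffices at the sample size of \cite{YLZ}.

\section{Notation and Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log_+z=\max(0,\log z)$. Throughout, $x^*$ is a minimizer of $F$, the Hessian exists and is continuous near $x^*$, and $A_*=\nabla^2F(x^*)$ is positive definite. The \emph{Lipschitz case} is the one in which, in addition, $\|\nabla^2F(x)-\nabla^2F(y)\|\le L\|x-y\|$ near $x^*$. We abbreviate
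\[
e_t=x^{(t)}-x^*,\qquad g_t=\nabla F(x^{(t)}),\qquad A_t=\nabla^2F(x^{(t)}).
\]
Put $\|u\|_*=\|A_*u\|$ and $m=\|A_*^{-1}\|$, so that $\|u\|\le m\|u\|_*$. The bounds of \cite{YLZ} use $M=\max(\|A_*\|,m)\ge m$. For $x$ near $x^*$ let
\[
\eta(x)=\max_{0\le\lambda\le1}\bigl\|\nabla^2F\bigl(x^*+\lambda(x-x^*)\bigr)-A_*\bigr\|.
\]
Then $\eta(x)\to0$ as $x\to x^*$, and in the Lipschitz case
\begin{equation}\label{eq:eta}
\eta(x)\le Lm\|x-x^*\|_*.
\end{equation}

As in \cite{YLZ}, rates are measured in $\|\cdot\|_*$. A sequence tending to $x^*$ converges \emph{linearly} if its \emph{rate} $\limsup\|e_{t+1}\|_*/\|e_t\|_*$ is less than $1$, \emph{superlinearly} if its rate is $0$, and \emph{quadratically} if $\limsup\|e_{t+1}\|_*/\|e_t\|_*^2$ is finite. A run that reaches $x^*$ stops there and counts as converging in all three senses. A bound written with $\OM(\cdot)$ holds with one constant for all $t$.

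\subsection{Sampled and Sketched Hessians}

In Section~\ref{sec:refined} only, we use the further assumptions of \cite{YLZ}: each $f_i$ is convex and twice differentiable, and at the iterates
\begin{equation}\label{eq:K}
0\preceq\nabla^2f_i(x^{(t)})\preceq KI,\qquad A_t\succeq\sigma I,\qquad \sigma>0.
\end{equation}
A \emph{sub-sampled Hessian} of size $s$ is $H_t=\frac1s\sum_{j=1}^s\nabla^2f_{i_j}(x^{(t)})$, where the $i_j$ are fresh independent uniform indices in $\{1,\dots,n\}$.

If $A_t=B^TB$, a \emph{sketched Hessian} is $H_t=B^TS^TSB$. The matrix $S$ is an \emph{$\epsilon$-subspace embedding} for $B$ when
\begin{equation}\label{eq:embed}
(1-\epsilon)A_t\preceq H_t\preceq(1+\epsilon)A_t.
\end{equation}

\section{Inexact Newton}

An inexact Newton method solves the Newton system up to a relative residual $\gamma_t\ge0$:
\begin{equation}\label{eq:inexact}
x^{(t+1)}=x^{(t)}-v_t,\qquad r_t=A_tv_t-g_t,\qquad \|r_t\|\le\gamma_t\|g_t\|.
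\end{equation}
The next result is the source of every rate in this paper.

\begin{theorem}\label{thm:inexact}
In a neighborhood of $x^*$ that depends only on $F$, every step \eqref{eq:inexact} with $\gamma_t\le1$ satisfies
\begin{equation}\label{eq:lin}
\|e_{t+1}\|_*\le\bigl(\gamma_t+6m\,\eta(x^{(t)})\bigr)\|e_t\|_*,
\end{equation}
and in the Lipschitz case
\begin{equation}\label{eq:linquad}
\|e_{t+1}\|_*\le\gamma_t\|e_t\|_*+6Lm^2\|e_t\|_*^2.
\end{equation}
For $x^{(0)}$ sufficiently near $x^*$, the following hold.
\begin{enumerate}
\item If $\gamma_t\le\gamma<1$ for all $t$, then $x^{(t)}\to x^*$ linearly, with rate at most $\limsup\gamma_t$.
\item If $\gamma_t\to0$, then $x^{(t)}\to x^*$ superlinearly.
\item In the Lipschitz case, if $\gamma_t\le C\|g_t\|$ for all $t$, then $x^{(t)}\to x^*$ quadratically.
\end{enumerate}
\end{theorem}

The required nearness depends only on $F$ and, respectively, on $\gamma$, on the finitely many $\gamma_t$ that exceed $1/2$, and on $C$. ``Sufficiently near'' has the same meaning in the later theorems. Theorem~3 of \cite{YLZ} has $6M$ in place of $6m$ in \eqref{eq:lin}, and $14LM^2$ in place of $6Lm^2$ in \eqref{eq:linquad}.

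\section{Refined Sub-sampled Newton Methods}\label{sec:refined}

\subsection{Algorithm Description}

Algorithm~\ref{alg} presents both methods of \cite{YLZ}. It is ReSubNewton when $H_t$ is sub-sampled and ReSkeNewton when $H_t$ is sketched. The update in line~5 is printed in \cite{YLZ} with a plus sign. With $r=A_tv-g_t$ the sign has to be minus, since otherwise each pass multiplies the residual by $I+A_tH_t^{-1}$.

\begin{algorithm}[ht]
\caption{Refined Newton iteration of \cite{YLZ}.}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$}
\STATE Form $H_t$ and choose a tolerance $\tol_t>0$;
\STATE $v\leftarrow H_t^{-1}g_t$, \quad $r\leftarrow A_tv-g_t$;
\WHILE{$\|r\|>\tol_t$}
\STATE $v\leftarrow v-H_t^{-1}r$, \quad $r\leftarrow A_tv-g_t$;
\ENDWHILE
\STATE $x^{(t+1)}=x^{(t)}-v$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{cf.\ \cite[Theorem~4]{YLZ}}]\label{thm:sub}
Assume \eqref{eq:K}, let $0<\delta<1$ and $0<\epsilon<1$, and run ReSubNewton with sample size
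\[
s\ge\frac{16K^2\log(2p/\delta)}{\sigma^2\epsilon^2}.
\]
For $x^{(0)}$ sufficiently near $x^*$, every infinite sequence that it generates has these properties.
\begin{enumerate}
\item If $\tol_t/\|g_t\|\to0$, then $x^{(t)}\to x^*$ superlinearly.
\item In the Lipschitz case, if $\tol_t=\OM(\|g_t\|^2)$, then $x^{(t)}\to x^*$ quadratically.
\end{enumerate}
Moreover, at each iteration, with probability at least $1-\delta$ given the past, $H_t$ is invertible and the number of passes through the inner loop is at most
\begin{equation}\label{eq:count}
\frac{\log_+(\|g_t\|/\tol_t)}{\log(1/\epsilon)}.
\end{equation}
\end{theorem}

The original statement requires $\epsilon<1/2$ and has an extra factor $K/\sigma\ge1$ inside the logarithm in the numerator of \eqref{eq:count}.

\begin{theorem}[{cf.\ \cite[Theorem~5]{YLZ}}]\label{thm:sketch}
Assume \eqref{eq:K}, and assume \eqref{eq:embed} for all $t$, with $0<\epsilon<1/2$. Then properties 1 and 2 of Theorem~\ref{thm:sub} hold for ReSkeNewton, and the number of passes through the inner loop is at most
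\[
\frac{\log_+\bigl(\sqrt{K/\sigma}\,\|g_t\|/\tol_t\bigr)}{\log(1/q)},\qquad q=\frac{\epsilon}{1-\epsilon}.
\]
If the algorithm uses $H_t/(1-\epsilon^2)$ in place of $H_t$, the same holds with $q=\epsilon$.
\end{theorem}

\subsection{Algorithm Analysis}

The rates in Theorem~\ref{thm:sub} are enforced by the stopping test, so randomness affects only whether and when the inner loop stops. With probability at least $(1-\delta)^T$, the first $T$ iterations all finish within \eqref{eq:count}.

To obtain an infinite run almost surely, one can draw a new sample whenever $H_t$ is singular or the loop would exceed \eqref{eq:count}. The sample size is unchanged, and the expected number of draws per iteration is at most $1/(1-\delta)$. This makes precise the suggestion in \cite[Section~4.2]{YLZ} that checking the residual removes the failure probability.

\subsection{Comparison with Previous Work}

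The proof of the inexact Newton theorem in \cite{YLZ}, like the derivation in \cite{NW}, goes through the gradient. It bounds $A_t^{-1}$, then the step, then $g_{t+1}$ by Taylor's formula, and converts between gradients and errors at both ends of the step. It then repeats this in the Lipschitz case, and discards higher-order terms both times. The proof in \cite{DES} is more direct, but it solves for $e_{t+1}$. It therefore needs the existence and continuity of the inverse Hessian near $x^*$, and the faster rates are obtained by a separate argument. We bound $\|A_te_{t+1}\|$ from both sides instead. No perturbation lemma is needed, and the Lipschitz case is the substitution \eqref{eq:eta}.

The larger saving is in Theorem~\ref{thm:sub}. The original proof passes from matrix concentration theorems to a two-sided semidefinite bound, then to a contraction in the energy norm, and then back to the Euclidean norm. Here a count of products gives $\|I-A_tH_t^{-1}\|\le\epsilon$, and $I-A_tH_t^{-1}$ is exactly the matrix that maps one residual to the next. Since the norm never changes, no condition number enters \eqref{eq:count}.

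\section{Beyond the Refined Methods}\label{sec:frame}

\subsection{Unifying Framework}

Without refinement, the relative error of $H_t$ takes the place of the tolerance. The matrices below may be sampled, sketched, regularized, or chosen in any other way.

\begin{theorem}[{cf.\ \cite[Theorem~7]{YLZ}}]\label{thm:frame}
Consider the iteration \eqref{eq:iter} with invertible matrices $H_t$, and put
\[
v_t=H_t^{-1}g_t,\qquad \gamma_t=\|(A_t-H_t)H_t^{-1}\|.
\]
Then $r_t=A_tv_t-g_t$ satisfies $\|r_t\|\le\gamma_t\|g_t\|$. For $x^{(0)}$ sufficiently near $x^*$, the following hold.
\begin{enumerate}
\item If $\gamma_t\le\gamma<1$ for all $t$, then $x^{(t)}\to x^*$ linearly, with rate at most $\gamma$.
\item If $\gamma_t\to0$, then $x^{(t)}\to x^*$ superlinearly.
\item In the Lipschitz case, every step taken near $x^*$ with $\gamma_t<1$ satisfies
\[
\|e_{t+1}\|_*\le\gamma_t\|e_t\|_*+6LM^2\|e_t\|_*^2.
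\]
Under the hypothesis of item 1, this holds for all $t$.
\item In the Lipschitz case, if $\gamma_t=\OM(\|g_t\|)$, then $x^{(t)}\to x^*$ quadratically.
\end{enumerate}
\end{theorem}

\subsection{Discussion}\label{sec:discussion}

Our statements spell out three hypotheses that \cite{YLZ} uses but does not repeat in every theorem, and they correct one bound. Examples with $n=p=1$ show that each of these is necessary.

\emph{A nearby starting point} is assumed in Theorem~3 of \cite{YLZ}, from which the other theorems there are deduced. For the strongly convex function $F(x)=\sqrt{1+x^2}+x^2/8$, even the exact Newton method cycles between $\sqrt3$ and $-\sqrt3$.

\emph{A uniform bound $\gamma<1$} appears in the first item of their Theorem~7, and has to be read as a hypothesis. For $F(x)=x^2/2$ and $H_t=1/(1-\gamma_t)$ we get $x^{(t+1)}=\gamma_tx^{(t)}$. With $\gamma_t=\exp(-2^{-t})<1$, the limit is $\exp(-2)\,x^{(0)}$.

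\emph{Continuity of the Hessian} is assumed in their Theorem~7 and inherited by their Theorem~4. Let $F'(x)=x+\frac13x^2\sin(1/x)$ and $F'(0)=0$, so that $\frac13\le F''\le2$. From $x^{(0)}=1/(2\pi k)$, with $k$ any positive integer, the exact Newton method gives $x^{(t+1)}=-x^{(t)}/2$. This is not superlinear.

\emph{The count for ReSkeNewton} is printed with $q=\epsilon$ for the unscaled sketch, because its proof omits terms of order $\epsilon^2$. Take $A_t=K=\sigma=1$, $\epsilon=1/3$, $H_t=2/3$ and $\tol_t=|g_t|/9$. The residual starts at $|g_t|/2$ and each pass halves it. Three passes are needed, whereas the printed bound is two. The rescaling in Theorem~\ref{thm:sketch} restores the printed bound.

\section{Conclusion}

We have reproved the theorem on ReSubNewton and the unifying framework of Ye, Luo and Zhang, with the same sample size and somewhat better bounds. The outer iteration needs one estimate of the error, the inner loop needs the powers of one matrix, and the sampling needs one power series.

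\appendix

\section{Two Lemmas}

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_s$ be independent random symmetric $p\times p$ matrices with $\EB X_j=0$ and $\|X_j\|\le1$, and let $Z=X_1+\dots+X_s$. For $0<\tau\le1$,
\[
\PB(\|Z\|\ge s\tau)\le2p\exp(-s\tau^2/4).
\]
\end{lemma}

\begin{proof}
Put $\theta=\tau/2$ and expand
\[
\EB\tr\exp(\theta Z)=\sum_{k\ge0}\frac{\theta^k}{k!}\sum_{j_1,\dots,j_k}\EB\tr(X_{j_1}\cdots X_{j_k}).
\]
Each product has norm at most $1$, so its trace is at most $p$ in absolute value. This also justifies taking expectations term by term. If an index $j$ occurs exactly once, the trace is linear in $X_j$ when the other matrices are fixed, so its expectation is zero. There are $k!/(k_1!\cdots k_s!)$ products in which each index $j$ occurs $k_j$ times. Hence
\[
\EB\tr\exp(\theta Z)
\le p\sum_{\substack{k_1,\dots,k_s\ge0\\ \text{no }k_j=1}}\ \prod_{j=1}^s\frac{\theta^{k_j}}{k_j!}
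=p\,(\exp\theta-\theta)^s
\le p\exp(s\theta^2),
\]
because $\exp\theta-\theta\le1+\theta^2$ on $[0,1]$. If $\lambda_{\max}(Z)\ge s\tau$, then the positive variable $\tr\exp(\theta Z)$ is at least $\exp(\theta s\tau)$. By Markov's inequality, this has probability at most $p\exp(s\theta^2-\theta s\tau)=p\exp(-s\tau^2/4)$. The same bound applies to $-Z$.
\end{proof}

\begin{lemma}\label{lem:loop}
Let $H_t$ be invertible and $E=I-A_tH_t^{-1}$. Suppose that $\|E^k\|\le cq^k$ for all $k\ge1$, where $c>0$ and $0<q<1$. Then the inner loop of Algorithm~\ref{alg} makes at most $\log_+(c\|g_t\|/\tol_t)/\log(1/q)$ passes.
\end{lemma}

\begin{proof}
The first residual is $-Eg_t$, and a pass replaces $r$ by $r-A_tH_t^{-1}r=Er$. So the $k$-th pass is made only if $\tol_t<\|E^kg_t\|\le cq^k\|g_t\|$. Take logarithms.
\end{proof}

\section{Proof of Theorem~\ref{thm:inexact}}

\begin{proof}
\emph{One step.} Let $\omega=m\,\eta(x^{(t)})$, and let $x^{(t)}$ be so near $x^*$ that $\omega\le1/3$. Since $\|u\|\le m\|u\|_*$ and $g_t=\int_0^1\nabla^2F(x^*+\lambda e_t)\,e_t\,d\lambda$, the definition of $\eta$ gives
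\begin{equation}\label{eq:close}
\|A_tu-A_*u\|\le\omega\|u\|_*\quad\text{for all }u,\qquad \|g_t-A_*e_t\|\le\omega\|e_t\|_*.
\end{equation}
As $v_t=e_t-e_{t+1}$, the definition of $r_t$ reads $A_te_{t+1}=(A_te_t-g_t)-r_t$. By \eqref{eq:close} and the triangle inequality,
\begin{equation}\label{eq:chain}
(1-\omega)\|e_{t+1}\|_*\le\|A_te_{t+1}\|\le\|A_te_t-g_t\|+\gamma_t\|g_t\|\le\bigl(2\omega+\gamma_t(1+\omega)\bigr)\|e_t\|_*.
\end{equation}
The last coefficient equals $\gamma_t(1-\omega)+2(1+\gamma_t)\omega$. Dividing by $1-\omega\ge2/3$ gives
\begin{equation}\label{eq:step}
\|e_{t+1}\|_*\le\bigl(\gamma_t+3(1+\gamma_t)\omega\bigr)\|e_t\|_*.
\end{equation}
For $\gamma_t\le1$ this implies \eqref{eq:lin}, and substituting \eqref{eq:eta} gives \eqref{eq:linquad}.

\emph{Convergence.} In items 2 and 3 set $\gamma=1/2$. Choose a small ball $U=\{x:\|x-x^*\|_*\le\rho\}$ on which $6m\eta\le(1-\gamma)/2$. By \eqref{eq:lin}, a step from $U$ with $\gamma_t\le\gamma$ multiplies $\|e_t\|_*$ by at most $(1+\gamma)/2<1$. So in item~1, a run started in $U$ stays there and $e_t\to0$. The same holds in item~3 once $U$ is so small that $C\|\nabla F\|\le1/2$ on it. In item~2 only finitely many steps have $\gamma_t>1/2$, and by \eqref{eq:step} each multiplies $\|e_t\|_*$ by at most $1+2\gamma_t$. The run again stays in $U$ and converges if $\|e_0\|_*$ is at most $\rho$ divided by the product of these factors.

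\emph{Rates.} Now $\eta(x^{(t)})\to0$, so by \eqref{eq:lin} the rate is at most $\limsup\gamma_t$. This proves items 1 and 2. In item~3, \eqref{eq:close} gives $\gamma_t\le C\|g_t\|\le2C\|e_t\|_*$, and \eqref{eq:linquad} becomes $\|e_{t+1}\|_*\le(2C+6Lm^2)\|e_t\|_*^2$.
\end{proof}

\section{Proof of the Theorem of Section~\ref{sec:frame}}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
We have $r_t=(A_t-H_t)H_t^{-1}g_t$, so \eqref{eq:inexact} holds. Items 1, 2 and 4 follow from the three items of Theorem~\ref{thm:inexact}. Item~3 follows from \eqref{eq:linquad} and $m\le M$. Under the hypothesis of item~1 it applies at every step, because the run stays in $U$.
\end{proof}

\section{Convergence of ReSubNewton and ReSkeNewton}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
When the inner loop stops, \eqref{eq:inexact} holds with $\gamma_t=\tol_t/\|g_t\|$. So properties 1 and 2 are items 2 and 3 of Theorem~\ref{thm:inexact}.

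For the inner loop, condition on the past and set $X_j=(\nabla^2f_{i_j}(x^{(t)})-A_t)/K$. These matrices are independent with mean zero. Both $\nabla^2f_{i_j}(x^{(t)})$ and $A_t$ lie between $0$ and $KI$, so $\|X_j\|\le1$. Apply Lemma~\ref{lem:conc} with $\tau=\epsilon\sigma/(2K)\le1$. The sample size gives $s\tau^2/4\ge\log(2p/\delta)$, so with probability at least $1-\delta$,
\[
\|H_t-A_t\|\le K\tau=\epsilon\sigma/2.
\]
On this event $H_t\succeq(\sigma/2)I$, and therefore
\[
\|I-A_tH_t^{-1}\|\le\|H_t-A_t\|\,\|H_t^{-1}\|\le\epsilon.
\]
Lemma~\ref{lem:loop} with $c=1$ and $q=\epsilon$ gives \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
The rates follow from the stopping test as above. By \eqref{eq:embed}, the symmetric matrix $W=A_t^{1/2}H_t^{-1}A_t^{1/2}$ has its eigenvalues in $[\frac1{1+\epsilon},\frac1{1-\epsilon}]$. Dividing $H_t$ by $1-\epsilon^2$ moves them into $[1-\epsilon,1+\epsilon]$. In either case $\|I-W\|\le q<1$ for the stated $q$. Since $I-A_tH_t^{-1}=A_t^{1/2}(I-W)A_t^{-1/2}$ and $\sigma I\preceq A_t\preceq KI$, Lemma~\ref{lem:loop} applies with $c=\sqrt{K/\sigma}$.
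\end{proof}

\end{document}
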